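\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathsf{op}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bs}{\bar\sigma}
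\newcommand{\br}{\bar\rho}

\title{Predicting quantum channels over general random circuits\\ of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of predicting $\Tr(\cO\cE[\rho])$ for an unknown quantum channel $\cE$, on average over a random input $\rho$. Chen, de Dios Pont, Hsieh, Huang, Lange, and Li~\cite{CDH} showed that time $n^{O(\log(1/\eps))}$ suffices when $\rho$ is a product of $n$ independent qubits from any non-classical distribution. They asked what happens for entangled inputs, such as the outputs of small circuits.

We prove a bound of the same form for circuits of any depth. If the circuit contains $m$ independent random states and gates, each from an unknown non-classical distribution, then the expectation value can be learned as a function of them in time $m^{O(\log(1/\eps))}$. No invariance is required: the gates may be biased, discrete, or confined to a small fixed neighborhood of an arbitrary circuit. The exponent is optimal up to a constant factor. For Pauli rotations we find the exact threshold: every distribution on three or more angles is easy, and every distribution on two angles requires $2^{m^{\Omega(1)}}$ queries. Low-degree and sparse orthogonal expansions provably fail in this setting, and we replace them with an approximation of low tensor-train rank.
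\end{abstract}

\section{Introduction}

Which input distributions make an arbitrary quantum channel predictable? A general $n$-qubit channel $\cE$ takes exponentially many queries to describe. Even so, for a fixed observable $\cO$, one can sometimes learn the function $\rho\mapsto\Tr(\cO\cE[\rho])$ to mean squared error $\eps$ with far fewer.

Huang, Chen, and Preskill~\cite{HCP} achieved time $n^{O(\log(1/\eps))}$ for input distributions that are invariant under single-qubit Clifford gates. Chen et al.~\cite{CDH} removed the invariance for product inputs. Their theorem applies to $\rho\sim D^{\otimes n}$, where $D$ is any distribution on the Bloch sphere whose second moment matrix $\cS$ satisfies $\|\cS\|_\op\le1-\eta$. It gives time $n^{O(\log(1/\eps)/\eta)}$. They also showed that general correlated inputs are hard, and they named qudit products and outputs of small circuits among the open intermediate cases. This leads to our question:
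\begin{center}
\emph{Do arbitrary channels remain predictable on the entangled states\\ prepared by a random circuit whose gate distributions have no symmetry?}
\end{center}

We show that they do, and that the depth of the circuit plays no role. We describe the experiment as a \emph{process with $m$ slots}. A slot either inserts a fresh system in a state $x_j$, or applies a unitary gate $x_j$ to a subsystem. In both cases that system has dimension at most a constant $d\ge 2$. Everything that happens before, between, and after the slots is fixed, unknown, and arbitrarily complex. This includes the deterministic gates, any noise, and the channel $\cE$. The \emph{response} $f(x_1,\dots,x_m)$ is the expectation of $\cO$ at the end, where $\|\cO\|_\op\le1$.

The only hypothesis is that the slots are filled independently from \emph{non-classical} distributions (Definition~\ref{def:nonclassical}). For states, this means that no nontrivial bit about the state can be measured with certainty. For gates, it means that the linear span of the possible gate channels contains rotations connecting them.

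\begin{theorem}[Learning an unknown process]\label{thm:main}
Every non-classical distribution $D$ over states or gates has a constant $\kappa(D)\in[1,\infty)$ for which the following holds. Let $m\ge2$ and $\eps,\delta\in(0,1/2)$. Let $\cD=D_1\otimes\dots\otimes D_m$, where the $D_j$ are unknown non-classical distributions with $\kappa(D_j)\le\kappa$ for a known $\kappa$. Let $f$ be the response of an unknown process with $m$ slots. There is a classical algorithm that uses
\[
m^{O(\kappa\log(1/\eps))}\cdot\log(1/\delta)
\]
time, samples from $\cD$, and runs of the process, and with probability at least $1-\delta$ returns a function $h$ with
\[
\E_{x\sim\cD}\big[(f(x)-h(x))^2\big]\le\eps .
\]
The function $h$ can be evaluated within the same time bound. The constant in the exponent depends only on $d$.
\end{theorem}

\noindent The bound does not depend on the depth, the layout, or the number of qubits of the process. It covers the following cases (Lemmas~\ref{lem:examples} and~\ref{lem:gap}).
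\begin{itemize}
\item \emph{Product states.} For qubits we prove $\kappa(D)\le2/\eta$, so the bound of~\cite{CDH} is the case in which all slots insert qubits. The theorem extends it to qudits.
\item \emph{Perturbations of an arbitrary circuit.} Take any circuit with $m$ two-qubit gates. Multiply each gate by an independent random unitary from a fixed distribution with a density, however concentrated. For fixed $\eps$, every channel can be predicted on the output in time polynomial in $m$.
\item \emph{Biased and discrete gates.} The gates may be one- or two-qubit Cliffords with arbitrary positive weights. They may be evolutions $e^{i\theta H}$ with any Hermitian $H$ and any non-atomic law of $\theta$. They may also be Pauli rotations with any law on at least three angles.
\end{itemize}

\begin{remark}
The hypothesis $h$ takes as input the list $x$ of states and gates. For product states this is the classical description used in~\cite{CDH}. For gates, $\kappa(D)$ comes from finite-dimensional linear algebra on a single slot, and we have not tried to optimize it.
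\end{remark}

\paragraph{From low degree to low rank.}
Both~\cite{HCP} and~\cite{CDH} show that $f$ is close to a polynomial of degree $O(\log(1/\eps))$. For gates this is false. One qubit rotated $m$ times gives $f=\cos(\theta_1+\dots+\theta_m)$. When the angles are biased, this function can have exponentially many significant terms in \emph{every} orthonormal product basis (Lemma~\ref{lem:sparse}). However, it has rank two across each cut $(x_{\le j},x_{>j})$. We prove that every response is $\eps$-close to a function of rank $m^{O(\kappa\log(1/\eps))}$ across all of these cuts.

To do so, we consider the linear map from observables to their responses after $j$ slots. We measure an observable $A$ in the norm $\|A\|_\sigma=\|\sigma^{1/4}A\sigma^{1/4}\|_F$, where $\sigma$ is the average state at that time. The aim is to show that this map has few large singular values. For product inputs it is a tensor product, and every nonconstant factor costs a fixed fraction of the norm. A gate is different, because an observable can acquire a dependence on the gate at no cost, as the cosine shows.

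Our main inequality says that a small cost still forces rigidity. Let $\bs=\E[U\sigma U^\dagger]$ and $\|A\|_{\bs}=1$. Then for every possible gate $U$,
\begin{equation}\label{eq:intro}
\big(\|U^\dagger AU\|_\sigma^2-1\big)^2\le\kappa(D)\,\Big(1-\E_{V\sim D}\|V^\dagger AV\|^2_\sigma\Big).
\end{equation}
The constant does not depend on $\sigma$ or on the size of the system entangled with the gate. From~\eqref{eq:intro} we deduce that a Schatten moment of order $\Theta(\kappa\log m)$ grows by a factor $1+O(1/m)$ per slot. This bounds the approximate rank at each cut. Truncating the cuts one after another would add up $m$ errors, so we treat them together by choosing nested positive subspaces of a sequence of indefinite forms.

\paragraph{Limits of prediction.}
The exponent $\kappa\log(1/\eps)$ cannot be improved by more than a constant factor, even for product states. The next bound is $m^{\Omega(\log(1/\eps)/\eta)}$ for fixed $\eta$ and fixed small $\eps$.

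\begin{theorem}[Optimality of the exponent]\label{thm:exponent}
Let $\eta\in(0,1/2]$, and let $1\le k\le m$ be an integer with $(1-\eta)^k\ge8\eps$. There is a distribution $D$ on the Bloch sphere with $\|\cS\|_\op=1-\eta$ such that predicting arbitrary channels over $D^{\otimes m}$, to error $\eps$ with probability $2/3$, requires at least $\frac{\eps}{4}\binom mk-1$ queries.
\end{theorem}

A random choice between two non-orthogonal states is always easy. One might expect the same for a choice between two nearly identical gates, but entanglement makes this case hard.

\begin{theorem}[Hardness of two gates]\label{thm:two}
Let $D$ be a gate distribution under which the channel $U(\cdot)U^\dagger$ takes exactly two values, or let $D$ be a classical state distribution. Learning responses over $D^{\otimes m}$, to error $1/5$ with probability $2/3$, requires $2^{\Omega(m^{1/11})}$ queries. This holds even when all slots lie in one layer.
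\end{theorem}

\noindent Theorems~\ref{thm:main} and~\ref{thm:two} together determine exactly which state distributions, in every dimension, and which distributions of Pauli rotations allow polynomial-time prediction at every fixed error. For other gate sets we prove only that our condition is sufficient. A full classification remains open, as does the case of dependent slots.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model and a learner for low-rank functions. Section~\ref{sec:states} treats state slots as a warm-up. Section~\ref{sec:main} treats gates and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Related work}

\paragraph{Predicting arbitrary channels.}
The closest work is~\cite{CDH}. We take from it the idea of measuring an observable against the average input state. For one qubit, our norm agrees with a diagonal form that appears in its proof. That proof gives a decay rate of order $\eta^2$ per degree, which Lemma~\ref{lem:gap} raises to $\eta/2$. The theorem of~\cite{HCP}, extended to qudits in~\cite{KSVZ}, allows entangled inputs under a local invariance assumption and predicts from few-body marginals. It is incomparable with ours. Li et al.~\cite{LZZ} allow arbitrary inputs but assume that the process is noisy.

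\paragraph{Surrogates for parameterized circuits.}
Du, Hsieh, and Tao~\cite{DHT} learn circuits with uniform rotation angles by truncating at degree $O(\E\|\nabla f\|^2/\eps)$, which can be of order $m$. Lerch et al.~\cite{LPR} build surrogates on small parameter patches. For general circuits, their patch must shrink with $m$. Angrisani et al.~\cite{ASR} estimate observables of known circuits whose layers are locally scrambling. Tensor trains are used as surrogates on local patches in~\cite{NF}, and for particular families of quantum functions in~\cite{SSE}. To our knowledge, no earlier rank bound applies to arbitrary processes under general gate distributions.

\paragraph{Tools we build on.}
The contraction coefficient in Section~\ref{sec:states} is a quantum maximal correlation, in the line of Beigi~\cite{Bei}. Its tensorization for the norm we use is due to Cao and Lu~\cite{CL}. That the right side of~\eqref{eq:intro} is nonnegative is the concavity theorem of Wigner and Yanase~\cite{WY}. Our formula for it uses complex powers on a strip, as in work on recovery maps~\cite{JRS} and on Dirichlet forms of quantum semigroups~\cite{VW}. The learner in Section~\ref{sec:learner} is not a new algorithmic idea. It is the sweep of~\cite{CPF,Ose}, analyzed agnostically as in~\cite[Appendix B]{BBK}, with the two-query estimator of Kushilevitz and Mansour~\cite{KM}. The proof of Theorem~\ref{thm:two} uses spin squeezing~\cite{KU}.

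\section{Preliminaries}\label{sec:prelim}

\subsection{Processes and access model}

A \emph{state slot} takes a density matrix $x$ and applies the channel $\cN_x[\tau]=\tau\otimes x$. A \emph{gate slot} takes a unitary $x$ and applies $\cN_x[\tau]=(I\otimes x)\tau(I\otimes x)^\dagger$. The matrix $x$ has size at most $d\times d$, and we omit identity factors from now on.

A \emph{process} consists of $m$ slots, a state $\rho_0$, channels $\cE_1,\dots,\cE_m$, and an observable $\cO$ with $\|\cO\|_\op\le1$. These act on systems of arbitrary compatible finite dimensions. The response is
\[
f(x)=\Tr\big(\cO\rho_m(x)\big),\qquad\text{where}\quad \rho_j(x_{\le j})=\cE_j\big[\cN_{x_j}[\rho_{j-1}(x_{<j})]\big].
\]
The learner receives classical descriptions of samples from $\cD$. In a \emph{query} it chooses $x$, runs the process once, and measures $\cO$. The outcome lies in $[-1,1]$ and has mean $f(x)$. We count arithmetic operations on real numbers. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the relevant distribution.

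\subsection{Non-classical distributions}

Let $\Ad_U$ be the map $X\mapsto UXU^\dagger$. For a gate distribution $D$, let $\cV(D)$ be the complex span of the maps $\Ad_U$ with $U\in\supp D$.

\begin{definition}\label{def:nonclassical}
A state distribution is \emph{classical} if there is a projector $\Pi$ such that $\Tr(\Pi\rho)\in\{0,1\}$ almost surely, and both values have positive probability. Otherwise it is \emph{non-classical}.

Given a gate distribution $D$, a unitary $U$, and a Hermitian $H$, we say that $U$ and $e^{iH}U$ are \emph{linked} if $\Ad_{e^{i\theta H}U}\in\cV(D)$ for all $\theta\in\R$. The distribution is \emph{non-classical} if any two unitaries in its support are joined by a finite chain of links.
\end{definition}

The unitaries along a link need not belong to the support, so finite gate sets can qualify.

\begin{lemma}\label{lem:examples}
A gate distribution is non-classical in each of the following cases.
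\begin{enumerate}
\item[(i)] Its support is a set of positive Haar measure in a compact connected group $G$ of unitaries.
\item[(ii)] Its support contains a unitary $2$-design.
\item[(iii)] $U=e^{i\theta H}$ for a fixed Hermitian $H$, and the support of $\theta$ has an accumulation point.
\item[(iv)] $U=e^{i\theta P/2}$ for a fixed Pauli operator $P$, and the support of $\theta$ has at least three points modulo $2\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (ii) let $G$ be the full unitary group. In (iii) and (iv) let $G$ be the closure of the one-parameter group. The exponential map of a compact connected Lie group is onto, so it suffices to show that $\Ad_U\in\cV(D)$ for all $U\in G$. Equivalently, every linear function $p(U)$ of $\Ad_U$ that vanishes on the support must vanish on $G$. In (i) and (iii) this follows from analyticity. In (ii) the Haar average of $|p|^2$ equals its average over the design, which is zero. In (iv) we have $p=c_0+c_1e^{i\theta}+c_2e^{-i\theta}$, which has at most two zeros per period unless it vanishes identically.
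\end{proof}

\subsection{A weighted norm on observables}

For a state $\sigma$ and Hermitian $A,B$, the Kubo--Martin--Schwinger inner product is
\[
\langle A,B\rangle_\sigma=\Tr(\sigma^{1/2}A\sigma^{1/2}B).
\]
We have $\|A\|_\sigma=0$ exactly when the compression of $A$ to the support of $\sigma$ is zero. Let $\cH_\sigma$ be the real Hilbert space of Hermitian matrices modulo such $A$. A star denotes the adjoint of a map between real Hilbert spaces.

\begin{fact}\label{fact:kms}
We have $\|A\|_\sigma^2\le\Tr(\sigma A^2)\le\|A\|_\op^2$ and $\cH_{\sigma\otimes\tau}=\cH_\sigma\otimes\cH_\tau$. For an isometry $V$, the map $A\mapsto V^\dagger AV$ is an isometric isomorphism from $\cH_{V\sigma V^\dagger}$ to $\cH_\sigma$.
\end{fact}

The first claim is Cauchy--Schwarz, and the others follow from the definition. Now suppose that a slot with distribution $D$ acts on a state $\sigma$ of the whole system. For $x\in\supp D$ we write
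\begin{equation}\label{eq:T}
\bs=\E_{y\sim D}\cN_y[\sigma],\qquad T_x=\cN_x^\dagger:\cH_{\bs}\to\cH_\sigma .
\end{equation}
The support of $\cN_x[\sigma]$ lies in that of $\bs$. Hence each Kraus operator of $\cN_x$ maps the support of $\sigma$ into that of $\bs$, and $T_x$ is well defined on the quotient.

\subsection{Learning functions of low rank}\label{sec:learner}

A function of $m$ variables has \emph{(tensor-train) rank at most $R$} if, for every $j$, it is a sum of $R$ products $\phi(x_{\le j})\chi(x_{>j})$.

\begin{lemma}\label{lem:learner}
Give $[M]^m$ the uniform distribution, and let $\eps\le1$. Suppose that $F:[M]^m\to[-1,1]$ satisfies $\|F-F^\star\|^2\le\eps$ for some $F^\star$ of rank at most $R$. Suppose that each query $u$ returns an independent value in $[-1,1]$ with mean $F(u)$. Then in time $\mathrm{poly}(m,M,R,1/\eps)$ one can find a matrix product $h(u)=B_m(u_m)\cdots B_1(u_1)$ such that $\|F-h\|^2\le4\eps$ with probability at least $0.9$.
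\end{lemma}

\begin{proof}
Set $\tau=\eps^2/(12m^2R)$ and $V_0=\R$. We build subspaces $V_j\subseteq V_{j-1}\otimes L^2([M])$ of dimension at most $1/\tau$. Given an orthonormal basis $(\phi_a)$ of $V_{j-1}\otimes L^2([M])$, let
\[
G_{ab}=\E\big[\phi_a(u)\phi_b(u')F(u,w)F(u',w)\big],
\]
where $u,u'\in[M]^j$ and $w\in[M]^{m-j}$ are independent and uniform. Then $G\succeq0$, and $\Tr G\le1$ by Bessel's inequality. Two queries give an unbiased estimate of each entry, with second moment at most $1$. By Markov's inequality for the squared Frobenius error, $\lceil20mM^2/\tau^4\rceil$ repetitions give a symmetric $\hat G$ with $\|\hat G-G\|_\op\le\tau$, except with probability $1/(20m)$.

Let $V_j$ be spanned by the eigenvectors of $\hat G$ with eigenvalue at least $2\tau$. Let $Z_j$ be its orthogonal complement in $V_{j-1}\otimes L^2([M])$. As a quadratic form, $G$ is at least $\tau$ on $V_j$ and at most $3\tau$ on $Z_j$. In particular $\dim V_j\le1/\tau$, and we abort if this fails. By construction, the basis functions of $V_j$ are matrix products.

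Finally, estimate the coefficients of $F$ in the basis of $V_m$ from $\lceil20/(\tau\eps)\rceil$ random queries, and let $h$ be the resulting function. With probability $0.95$ it is within squared distance $\eps$ of the projection of $F$ onto $V_m$.

The residual of this projection is $r=\sum_je_j$, where $e_j$ is the projection of $F$ onto $Z_j\otimes L^2([M]^{m-j})$. The bound on $G$ gives $|\langle e_j,\phi\otimes\chi\rangle|\le\sqrt{3\tau}$ for all unit vectors $\phi,\chi$. Since $\|F^\star\|\le2$, a singular value decomposition of $F^\star$ across cut $j$ gives $|\langle e_j,F^\star\rangle|\le2\sqrt{3\tau R}=\eps/m$. Therefore
\[
\|r\|^2=\langle r,F^\star\rangle+\langle r,F-F^\star\rangle\le\eps+\sqrt\eps\,\|r\| .
\]
So $\|r\|^2\le3\eps$, and $\|F-h\|^2\le4\eps$ by orthogonality.
\end{proof}

\section{Warm-up: state slots}\label{sec:states}

In this section $D$ is a state distribution with mean $\br$. We restrict to the support of $\br$. Put $v_\rho=\br^{-1/2}\rho\br^{-1/2}$, so that $\langle v_\rho,B\rangle_{\br}=\Tr(B\rho)$. Define the operator $K_D=\E[v_\rho v_\rho^*]$ on $\cH_{\br}$. Its quadratic form is $B\mapsto\E[\Tr(B\rho)^2]$. The identity matrix is a unit eigenvector of $K_D$ with eigenvalue $1$. Let $\lambda(D)$ be the norm of $K_D$ on the orthogonal complement $\{B:\Tr(B\br)=0\}$.

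\begin{lemma}\label{lem:gap}
If $D$ is non-classical, then $\lambda(D)<1$. If $D$ is a distribution on the Bloch sphere with $\|\cS\|_\op\le1-\eta$ for some $\eta>0$, then $\lambda(D)\le1-\eta/2$.
\end{lemma}

\begin{proof}
The kernel $k(\rho,\rho')=\langle v_\rho,v_{\rho'}\rangle_{\br}=\Tr(\rho\br^{-1/2}\rho'\br^{-1/2})$ is symmetric and nonnegative, and $\E_{\rho'}k(\rho,\rho')=1$. Suppose that $K_DB=\lambda B$ for a unit vector $B\perp I$ and some $\lambda\ge1$. Then $g(\rho)=\Tr(B\rho)$ is nonzero, has mean zero, and satisfies $\E_{\rho'}[k(\rho,\rho')g(\rho')]=\lambda g(\rho)$. Hence
\[
\E\big[k(\rho,\rho')(g(\rho)-g(\rho'))^2\big]=2(1-\lambda)\|g\|^2\le0 .
\]
So $k$ vanishes almost everywhere on $\{g>0\}\times\{g\le0\}$. The nonzero matrices $\rho_+=\E[\rho\mathbf 1_{g>0}]$ and $\rho_-=\br-\rho_+$ therefore satisfy $\rho_+\br^{-1/2}\rho_-=0$. It follows that $\rho_+\br^{1/2}=\rho_+\br^{-1/2}\rho_+$, which is Hermitian. Thus $\rho_+$ commutes with $\br^{1/2}$, and so $\rho_+\rho_-=0$. The projector onto the support of $\rho_+$ shows that $D$ is classical.

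For the second claim, recall that $\cS=\E[\alpha\alpha^\top]$, where $\alpha$ is the Bloch vector. Rotate so that $\br=(I+\mu Z)/2$, and let $c=\sqrt{1-\mu^2}$. Up to scale, any $B\perp I$ equals $n_xX+n_yY+n_z(Z-\mu I)$ for a unit vector $n$. Put $w=1-n_z^2$ and $q=1-n^\top\cS n\ge\eta$. Then
\[
\|B\|_{\br}^2=cw+c^2(1-w)\le c,\qquad \|B\|^2_{\br}-\E[\Tr(B\rho)^2]=q-(1-c)w .
\]
Now $q$ is the mean squared length of the component of $\alpha$ orthogonal to $n$. Jensen's inequality gives $q\ge\mu^2w=(1-c)(1+c)w$. The difference above is thus at least $qc/(1+c)\ge\frac\eta2\|B\|_{\br}^2$.
\end{proof}

For a non-classical state distribution we define $\kappa(D)=1/(1-\lambda(D))$. The next lemma states the one property of a slot that the main proof needs.

\begin{lemma}\label{lem:stateslot}
Let $D$ be a non-classical state distribution with $\kappa(D)\le\kappa$. For every state $\sigma$, every $\Gamma\succeq0$ on $\cH_\sigma$, and every $t\ge2\kappa+1$, the maps in~\eqref{eq:T} satisfy
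\begin{equation}\label{eq:slot}
\E[T_x^*T_x]\preceq I,\qquad
\Tr\big[(\E T_x^*\Gamma T_x)^t\big]\le\exp\big(d^2\kappa t\,e^{-(t-1)/(3\kappa)}\big)\Tr[\Gamma^t].
\end{equation}
\end{lemma}

\begin{proof}
Here $\cH_{\bs}=\cH_\sigma\otimes\cH_{\br}$ and $T_x=I\otimes v_x^*$. So $\E T_x^*\Gamma T_x=\Gamma\otimes K_D$. Lemma~\ref{lem:gap} gives $K_D\preceq I$ and $\Tr K_D^t\le1+d^2(1-1/\kappa)^t\le\exp(d^2e^{-t/\kappa})$.
\end{proof}

To see how this will be used, consider a product input. For $t=\kappa\log(d^2m)$, the $t$-th power of $K_D^{\otimes m}$ has trace at most $e$. So at most $e\eps^{-t}=m^{O(\kappa\log(1/\eps))}$ eigenvalues of $K_D^{\otimes m}$ exceed $\eps$. This count never mentions degree, which is why it can be extended to gates.

\section{Learning an unknown process}\label{sec:main}

Theorem~\ref{thm:main} rests on the following structural statement.

\begin{lemma}[Low-rank approximation]\label{lem:rank}
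Under the hypotheses of Theorem~\ref{thm:main}, there is a function $f^\star$ of rank at most $R=m^{O(\kappa\log(1/\eps))}$ with $\E_{x\sim\cD}[(f(x)-f^\star(x))^2]\le\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Lemma~\ref{lem:rank}]
It suffices to reach error $O(\eps)$ when $\eps\le1/10$. Replacing $x_j$ by $x_j'$ changes $f$ by at most $2\|x_j-x_j'\|_1$. Partition the possible values of each slot into at most $q=(m/\eps)^{O(1)}$ grid cells, each of trace-norm diameter at most $\sqrt\eps/(2m)$. Call a product of cells a \emph{box}. On each box $f$ varies by at most $\sqrt\eps$. One run of the algorithm has three steps.
\begin{enumerate}
\item Draw $M=\lceil qm^2/\eps^2\rceil$ samples $x^{(1)},\dots,x^{(M)}$ from $\cD$. For $u\in[M]^m$, let $x(u)=(x_1^{(u_1)},\dots,x_m^{(u_m)})$.
\item Apply Lemma~\ref{lem:learner} to $F(u)=f(x(u))$, with rank $R$ and error parameter $10\eps$. Call the output $h_0$.
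\item Let $h(x)$ be the average of $h_0(u)$ over all $u$ for which $x(u)$ lies in the box of $x$, clipped to $[-1,1]$. If there is no such $u$, let $h(x)=0$.
\end{enumerate}
The average in Step 3 is over a product set, so it is computed by averaging each matrix in $h_0$ separately.

For each fixed $u$, the point $x(u)$ has law $\cD$. By Markov's inequality, with probability $0.9$ the function $F$ is within squared distance $10\eps$ of $f^\star(x(\cdot))$, which has rank at most $R$. Next, compare the law of the box of $x(u)$, for uniform $u$, with the law of the box of $x\sim\cD$. Both are product laws, so their expected total variation distance is at most $m\sqrt{q/M}\le\eps$. With probability $0.9$ this distance is at most $10\eps$. With probability at least $0.7$, both events hold and $\|h_0-F\|^2\le40\eps$. Call such a run good.

Let $\tilde f$ be constant on each box and equal there to one of the values of $f$. Conditional expectation and clipping do not increase the distance to $\tilde f$. So in a good run, $\E_u[(h-\tilde f)^2(x(u))]\le(\sqrt{40}+1)^2\eps$. The function $(h-\tilde f)^2$ is constant on boxes and at most $4$, so its mean under $\cD$ is also $O(\eps)$. Hence $\|h-f\|^2=O(\eps)$ under $\cD$.

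Output the pointwise median of an odd number $r=O(\log(1/\delta))$ of independent runs. With probability $1-\delta$, at least $0.6r$ runs are good. At each $x$, at least $r/2$ runs are as far from $f(x)$ as the median is, and at least $0.1r$ of those are good. The squared error of the median at $x$ is therefore at most $10/r$ times the sum of the squared errors of the good runs. Its mean is $O(\eps)$.
\end{proof}

To prove Lemma~\ref{lem:rank} we must establish~\eqref{eq:slot} for gates. This takes three lemmas. The first concerns \emph{exponential sums}, meaning finite sums $\sum_\omega c_\omega e^{\omega z}$ with real $\omega$ and complex $c_\omega$. Let $\beta(s)=\sech(\pi s)$, which is a probability density on $\R$.

\begin{lemma}\label{lem:strip}
\begin{enumerate}
\item[(a)] Every exponential sum $\varphi$ satisfies
\[
2\varphi(0)=\int\beta(s)\big[\varphi(\tfrac12+is)+\varphi(-\tfrac12+is)\big]\,ds .
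\]
\item[(b)] Let $(\varphi_j)_{j\in\mathbb Z}$ be exponential sums with $\varphi_j=0$ for $|j|>J$. There is a constant $C_J$, depending only on $J$, such that
\[
|\varphi_0(0)|\le C_J\max_j\int\beta(s)\,\big|\varphi_j(\tfrac12+is)-\varphi_{j+1}(-\tfrac12+is)\big|\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows term by term from $\int\beta(s)e^{i\omega s}ds=\sech(\omega/2)$.

For (b), let $g(z)=e^{z^2}/z$, and integrate $\varphi_j(z)g(z+j)$ around the strip $|\mathrm{Re}\,z|\le\frac12$. The integrand decays at both ends of the strip. It can have a pole in the strip only when $j=0$, and the residue is then $\varphi_0(0)$. Summing over $j$ and shifting the index in the left boundary terms gives
\[
\varphi_0(0)=\frac1{2\pi}\sum_j\int\big[\varphi_j(\tfrac12+is)-\varphi_{j+1}(-\tfrac12+is)\big]\,g(j+\tfrac12+is)\,ds .
\]
Only terms with $|j|\le J+1$ contribute. For these, $|g(j+\frac12+is)|\le2e^{(J+2)^2}e^{-s^2}$, and $e^{-s^2}=O(\beta(s))$.
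\end{proof}

The second lemma is inequality~\eqref{eq:intro}. It defines $\kappa(D)$ for gates.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $D$ be a non-classical gate distribution. There is a constant $\kappa(D)\in[1,\infty)$ with the following property. Let $\sigma$ be a state and $A$ a Hermitian matrix on any finite-dimensional system that contains the gate's subsystem. Set
\[
\bs=\E_{U\sim D}[U\sigma U^\dagger],\qquad a(U)=\|U^\dagger AU\|_\sigma^2,\qquad \ell=\|A\|_{\bs}^2-\E_{U\sim D}a(U).
\]
Then $\ell\ge0$, and every $U\in\supp D$ satisfies $\big(a(U)-\|A\|_{\bs}^2\big)^2\le\kappa(D)\,\|A\|_{\bs}^2\,\ell$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $D$. By continuity and scaling, assume that $\sigma\succ0$ and $\|A\|_{\bs}=1$. Write $S_U=U\sigma^{1/2}U^\dagger$, so that $a(U)=\Tr(AS_UAS_U)$.

\medskip\noindent\emph{Step 1: the loss $\ell$ is a sum of squares.}
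Let $A(z)=\bs^{z/2}A\bs^{-z/2}$ and $P_s=A(\frac12+is)$. Then $P_s^\dagger=A(-\frac12+is)$. Define two seminorms on matrices by
\[
N(X)^2=\int\beta(s)\big(\|P_sX\|_F^2+\|XP_s^\dagger\|_F^2\big)ds,\qquad
Q(X)^2=\int\beta(s)\,\|P_sX-XP_s^\dagger\|_F^2\,ds .
\]
For every $s$ we have
\[
\E\|S_UP_s^\dagger\|_F^2=\E\|P_sS_U\|_F^2=\Tr(P_s\bs P_s^\dagger)=\big\|\bs^{1/4+is/2}A\,\bs^{1/4-is/2}\big\|_F^2=1 .
\]
Hence $\E N(S_U)^2=2$. Now expand the square in $Q(S_U)^2$. The two cross terms are the values at $\pm\frac12+is$ of the exponential sum $\Tr(A(z)S_UA(z)S_U)$. Lemma~\ref{lem:strip}(a) gives $Q(S_U)^2=N(S_U)^2-2a(U)$, and therefore $\E Q(S_U)^2=2\ell$. In particular $0\le\ell\le1$.

Every map $\cM\in\cV(D)$ equals $\E[c(U)\Ad_U]$ for some $c\in L^2(D)$. Indeed, a linear functional that annihilates all such averages vanishes on $\Ad_U$ almost surely, and hence on the whole support. The function $c$ depends only on $D$ and $\cM$. Applying $\cM$ to the gate's subsystem gives $\cM[\sigma^{1/2}]=\E[c(U)S_U]$. By the triangle and Cauchy--Schwarz inequalities,
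\begin{equation}\label{eq:span}
N\big(\cM[\sigma^{1/2}]\big)\le\sqrt2\,\|c\|,\qquad Q\big(\cM[\sigma^{1/2}]\big)\le\sqrt{2\ell}\,\|c\| .
\end{equation}

\medskip\noindent\emph{Step 2: the function $a$ is nearly constant along a link.}
Fix a link $\theta\mapsto e^{i\theta H}U$. Constants in this step may depend on the link, and Step 3 will use only finitely many links determined by $D$. For $b\in\R$, let $\Pi_b$ be the projector onto the $b$-eigenspace of $H$, which is zero if $b$ is not an eigenvalue. Then
\[
S_{e^{i\theta H}U}=\sum_ke^{ik\theta}X_k,\qquad X_k=\sum_b\Pi_{b+k}S_U\Pi_b ,
\]
where $k$ ranges over differences of eigenvalues. Note that
\begin{equation}\label{eq:shift}
X_k\Pi_b=\Pi_{b+k}X_k\qquad\text{for all }b\in\R .
\end{equation}
The functions $e^{ik\theta}$ are linearly independent. So the coefficient of $e^{ik\theta}$ in $\Ad_{e^{i\theta H}U}$ belongs to $\cV(D)$, and it sends $\sigma^{1/2}$ to $X_k$. By~\eqref{eq:span},
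\begin{equation}\label{eq:Xk}
N(X_k)=O(1),\qquad Q(X_k)=O(\sqrt\ell).
\end{equation}
We have $a(e^{i\theta H}U)=\sum_{k,k'}e^{i(k+k')\theta}\Tr(AX_kAX_{k'})$. We claim that each term with $k+k'\ne0$ is $O(\sqrt\ell)$. Fix such $k,k'$, and for $b,b'\in\R$ define the exponential sum
\[
\varphi_{b,b'}(z)=\Tr\big(A(z)X_k\Pi_b\,A(z)X_{k'}\Pi_{b'}\big).
\]
Then $\Tr(AX_kAX_{k'})$ is the sum of $\varphi_{b,b'}(0)$ over at most $d^2$ pairs of eigenvalues. Using~\eqref{eq:shift} and cyclicity of the trace in the second line, we get
\begin{align*}
\varphi_{b,b'}(\tfrac12+is)&=\Tr\big((P_sX_k)\,\Pi_b\,(P_sX_{k'})\,\Pi_{b'}\big),\\
\varphi_{b'-k,\,b-k'}(-\tfrac12+is)&=\Tr\big((X_kP_s^\dagger)\,\Pi_b\,(X_{k'}P_s^\dagger)\,\Pi_{b'}\big).
\end{align*}
Change one bracketed factor at a time and apply Cauchy--Schwarz. The $L^1(\beta)$ distance between these two functions of $s$ is then at most
\[
Q(X_k)N(X_{k'})+N(X_k)Q(X_{k'}),
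\]
which is $O(\sqrt\ell)$ by~\eqref{eq:Xk}.

Starting from a pair of eigenvalues $(b_0,b_0')$, define a two-sided sequence by $(b_{j+1},b'_{j+1})=(b'_j-k,\,b_j-k')$. Then $b_j+b_j'=b_0+b_0'-j(k+k')$. If $|j|>4\|H\|_\op/|k+k'|$, one of $b_j,b_j'$ is not an eigenvalue, and so $\varphi_{b_j,b_j'}=0$. Lemma~\ref{lem:strip}(b) now gives $\varphi_{b_0,b_0'}(0)=O(\sqrt\ell)$. This proves the claim, and hence
\[
|a(e^{iH}U)-a(U)|=O(\sqrt\ell).
\]

\medskip\noindent\emph{Step 3: the whole support.}
For every $\sigma$ and $A$, the function $a$ is a polynomial of degree at most $4$ in the real and imaginary parts of the entries of the gate. The restrictions of such polynomials to $\supp D$ form a finite-dimensional space. Choose $U_1,\dots,U_r\in\supp D$ such that evaluation at these points is injective on this space. By equivalence of norms, $\sup_{\supp D}|p|=O(\max_i|p(U_i)|)$ for every $p$ in the space.

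Fix a chain of links from $U_1$ to each $U_i$. Step 2 gives $a(U_i)-a(U_1)=O(\sqrt\ell)$. Taking $p=a-a(U_1)$ shows that $a$ varies by $O(\sqrt\ell)$ over the support. Its mean is $1-\ell$, and $\ell\le\sqrt\ell$. So $|a(U)-1|=O(\sqrt\ell)$ on the support.
\end{proof}

The third lemma turns rigidity into a bound on Schatten moments. It uses no quantum structure.

\begin{lemma}[Moment growth]\label{lem:moment}
Let $T$ be a random linear map between finite-dimensional real Hilbert spaces, and let $\kappa\ge1$. Put $\Delta=T^*T-I$ and $\Lambda=-\E\Delta$. Suppose that $\Lambda\succeq0$, and that almost surely
\begin{equation}\label{eq:hyp}
\langle v,\Delta v\rangle^2\le\kappa\,\langle v,\Lambda v\rangle\qquad\text{for all unit vectors }v .
\end{equation}
Then for all $\Gamma\succeq0$ and $t\ge2\kappa+1$,
\[
\Tr\big[(\E T^*\Gamma T)^t\big]\le(1+2\kappa\gamma)^{t-1}\Tr[\Gamma^t],\qquad\text{where }\gamma=e^{-(t-1)/(3\kappa)} .
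\]
\end{lemma}

\begin{proof}
Let $\alpha=1/(t-1)\le1/(2\kappa)$, and let $p=1+\alpha$ be the exponent conjugate to $t$. Fix $Y\succ0$ on the domain of $T$, and work in its eigenbasis, with eigenvalues $y_i$. Let $B=Y^{1/2}\Delta Y^{1/2}$ and $Z=Y+B=Y^{1/2}T^*TY^{1/2}$.

The function $z^\alpha$ is operator concave. Its derivative at $Y$ is entrywise multiplication by the matrix $L_{ij}=(y_i^\alpha-y_j^\alpha)/(y_i-y_j)$, read as $\alpha y_i^{\alpha-1}$ when $y_i=y_j$~\cite[Chapter V]{Bha}. So $Z^\alpha\preceq Y^\alpha+L\circ B$. Taking the trace against $Z\succeq0$ yields
\begin{equation}\label{eq:taylor}
\Tr Z^p\le\Tr Y^p+p\Tr(Y^p\Delta)+\sum_{i,j}y_iy_jL_{ij}\Delta_{ij}^2 .
\end{equation}

We next bound the weights in the last sum. If $y_i=ry_j$ with $r\ge1$, then
\[
y_iy_jL_{ij}=y_j^p\Big(r^\alpha-1+\frac{r^\alpha-1}{r-1}\Big)\le y_j^p\,(r^\alpha-1+\alpha).
\]
If $r^\alpha\le1+\frac1{2\kappa}$, this is at most $y_j^p/\kappa$. Otherwise $r>(1+\frac1{2\kappa})^{t-1}\ge1/\gamma$, and it is at most $y_j^pr^\alpha=y_i^p/r\le\gamma y_i^p$. In all cases,
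\begin{equation}\label{eq:weights}
y_iy_jL_{ij}\le\kappa^{-1}\min(y_i^p,y_j^p)+\gamma\,(y_i^p+y_j^p).
\end{equation}

Let $\Pi$ be any projector. Sum~\eqref{eq:hyp} over an orthonormal basis of its range that diagonalizes $\Pi\Delta\Pi$. This gives $\|\Pi\Delta\Pi\|_F^2\le\kappa\Tr(\Pi\Lambda)$. We apply it to the projectors $\Pi_u$ onto the coordinates with $y_i^p>u$:
\[
\sum_{i,j}\min(y_i^p,y_j^p)\Delta_{ij}^2=\int_0^\infty\|\Pi_u\Delta\Pi_u\|_F^2\,du\le\kappa\Tr(Y^p\Lambda).
\]
Since $\Lambda\preceq I$, condition~\eqref{eq:hyp} also gives $\|\Delta\|_\op^2\le\kappa$. Hence $\sum_{i,j}(y_i^p+y_j^p)\Delta_{ij}^2\le2\kappa\Tr Y^p$. Combining these two bounds with~\eqref{eq:taylor} and~\eqref{eq:weights}, and taking expectations, we obtain
\[
\E\Tr Z^p\le(1+2\kappa\gamma)\Tr Y^p-(p-1)\Tr(Y^p\Lambda)\le(1+2\kappa\gamma)\Tr Y^p .
\]

The matrices $TYT^*$ and $Z$ have the same nonzero eigenvalues. By H\"older's inequality for Schatten norms and Jensen's inequality,
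\[
\Tr\big(Y\E T^*\Gamma T\big)\le\|\Gamma\|_t\,\E\|Z\|_p\le(1+2\kappa\gamma)^{1/p}\,\|\Gamma\|_t\,\|Y\|_p .
\]
Take the supremum over $Y\succ0$ with $\|Y\|_p=1$, raise to the power $t$, and use $t/p=t-1$.
\end{proof}

For a gate slot with $\kappa(D)\le\kappa$, Lemma~\ref{lem:rigid} says that the maps $T_x$ satisfy the hypotheses of Lemma~\ref{lem:moment}. Since $d^2\ge2$, it follows that~\eqref{eq:slot} holds for gate slots too. We can now construct the approximation.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\cF_j\subseteq L^2(D_j)$ be the space of real functions of $x_j$ that are linear in the channel $\cN_{x_j}$. It has dimension at most $d^4$. Let $\cF_{\le j}=\cF_1\otimes\dots\otimes\cF_j$, with $\cF_{\le0}=\R$. Then $f\in\cF_{\le m}$. If $\kappa>m$, we can take $f^\star=f$, whose rank is at most $d^{4m}$. So assume that $\kappa\le m$.

Purify $\rho_0$, and replace each $\cE_j$ by a Stinespring isometry $V_j$, keeping the environments as idle systems. This does not change $f$. Let $\sigma_j=\E\rho_j(x_{\le j})$. By independence, $\sigma_j=V_j\,\E\cN_{x_j}[\sigma_{j-1}]\,V_j^\dagger$. Define
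\[
\Phi_j:\cH_{\sigma_j}\to\cF_{\le j},\qquad(\Phi_jA)(x_{\le j})=\Tr\big(A\rho_j(x_{\le j})\big).
\]
Let $T_x$ be the maps~\eqref{eq:T} for slot $j$ and the state $\sigma_{j-1}$. By Fact~\ref{fact:kms}, we may identify their domain with $\cH_{\sigma_j}$ through $V_j$. Then
\begin{equation}\label{eq:rec}
(\Phi_jA)(\cdot,x_j)=\Phi_{j-1}T_{x_j}A .
\end{equation}

\medskip\noindent\emph{Few large eigenvalues.}
Let $\Gamma_j=\Phi_j^*\Phi_j$. By~\eqref{eq:rec}, $\Gamma_j=\E T_x^*\Gamma_{j-1}T_x$. Since $\rho_0$ is pure, $\cH_{\sigma_0}$ is one-dimensional and $\Gamma_0=1$. Take $t=C\kappa\log m$, where $C$ is large in terms of $d$. Because $\kappa\le m$, this ensures that $t\ge2\kappa+1$ and $d^2\kappa t\,e^{-(t-1)/(3\kappa)}\le1/m$. Iterating~\eqref{eq:slot} gives $\Tr\Gamma_j^t\le e$ for all $j$.

The operator $K_j=\Phi_j\Phi_j^*$ on $\cF_{\le j}$ has the same nonzero eigenvalues as $\Gamma_j$. So the number of its eigenvalues that are at least $\eps$ is at most
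\[
R=e\,\eps^{-t}=m^{O(\kappa\log(1/\eps))}.
\]

\medskip\noindent\emph{Nested subspaces.}
By the first part of~\eqref{eq:slot}, the map $A\mapsto(x\mapsto T_xA)$ is a contraction from $\cH_{\sigma_j}$ to $\cH_{\sigma_{j-1}}\otimes\cF_j$. By~\eqref{eq:rec}, $\Phi_j$ is this contraction followed by $\Phi_{j-1}\otimes I$. Therefore
\begin{equation}\label{eq:mono}
K_j\preceq K_{j-1}\otimes I .
\end{equation}
Consider the quadratic form $q_j(g)=\eps\|g\|^2-\langle g,K_jg\rangle$ on $\cF_{\le j}$. We choose subspaces $\cP_j$ on which $q_j$ is positive definite, starting from $\cP_0=\{0\}$. Given $\cP_{j-1}$, inequality~\eqref{eq:mono} shows that $q_j$ is positive definite on $\cP_{j-1}\otimes\cF_j$. Let $\cP_j$ be a maximal subspace that contains $\cP_{j-1}\otimes\cF_j$ and on which $q_j$ is positive definite.

The $q_j$-orthogonal complement of $\cP_j$ is complementary to $\cP_j$. By maximality, $q_j\le0$ on it. By the min-max principle, its dimension is at most $R$. Hence the ordinary orthogonal complement $W_j$ of $\cP_j$ in $\cF_{\le j}$ also has dimension at most $R$. Moreover $W_j\subseteq W_{j-1}\otimes\cF_j$.

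Let $f^\star$ be the orthogonal projection of $f$ onto $W_m$. For every $j$ it lies in $W_j\otimes\cF_{j+1}\otimes\dots\otimes\cF_m$, so it has rank at most $R$. The residual $g=f-f^\star$ lies in $\cP_m$. Since $f=\Phi_m\cO$ and $\|\cO\|_{\sigma_m}\le1$,
\[
\|g\|^4=\langle g,\Phi_m\cO\rangle^2\le\langle g,K_mg\rangle\le\eps\|g\|^2 .
\]
Thus $\|f-f^\star\|^2\le\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first prove Theorems~\ref{thm:exponent} and~\ref{thm:two}, and then show that sparse expansions cannot replace Lemma~\ref{lem:rank}. In the first two proofs, the process outputs a single classical bit. Once the learner's coins and samples are fixed, a learner that makes $T$ queries can therefore output at most $2^T$ different hypotheses. We may assume that they take values in $[-1,1]$.

\subsection{Lower bound on the exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
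Let $D$ be uniform on the four Bloch vectors $(\pm\sqrt\eta,0,\pm\sqrt{1-\eta})$. Let $y\in\{\pm1\}^m$ record the signs of the $Z$ components of the input. Put $N=\binom mk$. For $s\in\{\pm1\}^N$, define the unit-norm polynomial
\[
p_s(y)=N^{-1/2}\sum_{|S|=k}s_S\prod_{i\in S}y_i .
\]
Consider the channel that measures $Z$ on every qubit and outputs the sign of $p_s$ at the outcome, with ties broken arbitrarily. Each outcome has mean $\sqrt{1-\eta}\,y_i$. So the response $f_s$ satisfies
\[
\langle f_s,p_s\rangle=(1-\eta)^{k/2}\|p_s\|_1\ge\sqrt{8\eps}\,\|p_s\|_1 .
\]
A successful hypothesis $h$ thus has $|\langle h,p_s\rangle|\ge\max(0,\sqrt{8\eps}\|p_s\|_1-\sqrt\eps)$.

Choose $s$ uniformly. Khintchine's inequality $\E|\sum_is_ia_i|\ge\|a\|_2/\sqrt2$~\cite{Sza} gives $\E_s\|p_s\|_1\ge1/\sqrt2$. Hence $\E|\langle h,p_s\rangle|\ge\frac23\sqrt\eps$. On the other hand, for each fixed $h$ with $\|h\|\le1$, the variable $\langle h,p_s\rangle$ is subgaussian with variance proxy $1/N$. The maximal inequality over the $2^T$ possible hypotheses gives
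\[
\tfrac23\sqrt\eps\le\sqrt{2\ln(2^{T+1})/N}.
\]
It follows that $T+1\ge\eps N/4$.
\end{proof}

\subsection{Lower bound for two gates}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $U_+$ and $U_-$ represent the two channels, and let $y_j\in\{\pm1\}$ indicate which one fills slot $j$. The matrix $U_-^\dagger U_+$ has two distinct eigenvalues. Encode a qubit in two corresponding eigenvectors. After a fixed correction, slot $j$ acts on this qubit as $e^{i\alpha y_jZ/2}$ up to a phase, for a fixed $\alpha\in(0,\pi)$. Constants below depend on $D$.

We first estimate $\Sigma=\sum_jy_j$ on a block of $L$ slots, with error much smaller than $\sqrt L$. Let $|i\rangle$ be the uniform superposition of the strings in $\{|+\rangle,|-\rangle\}^L$ that have $i$ minus signs. Let $r=\lceil L^{1/3}\rceil$, and prepare the unit vector
\[
\psi\propto\sum_ic_i|i\rangle,\qquad c_i=\max(0,\,r-|i-2r|).
\]
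Send one qubit through each slot, and then measure $-\sum_jY_j/\sin\alpha$. This is the same as measuring $\sum_jy_jX_j-\cot\alpha\sum_jY_j$ on $\psi$. For every $y$, the root mean squared difference between the outcome and $\Sigma$ is therefore at most
\[
\Big\|\sum_jy_j(I-X_j)\psi\Big\|+|\cot\alpha|\,\Big\|\sum_jY_j\psi\Big\| .
\]
The first term is at most $6r$, since every string in $\psi$ has at most $3r$ minus signs.

For the second term, let $b_i=\sqrt{(i+1)(L-i)}$. Up to a fixed phase, $\sum_jY_j$ sends $|i\rangle$ to $b_i|i+1\rangle-b_{i-1}|i-1\rangle$. So the image of $\sum_ic_i|i\rangle$ has coefficients $b_{i-1}c_{i-1}-b_ic_{i+1}$, which vanish unless $r\le i\le3r$. In that range $b_i=O(\sqrt{rL})$ and $|b_i-b_{i-1}|=O(\sqrt{L/r})$, so each coefficient is $O(\sqrt{rL})$. Since $\sum_ic_i^2=\Theta(r^3)$, the second term is $O(\sqrt{L/r})$. The total error is $O(L^{1/3})$.

Let $z$ be the indicator of the event $\Sigma\ge\E\Sigma$. Let $\hat z$ be the same indicator computed from the measured value. By the Berry--Esseen theorem and Chebyshev's inequality, for every $u\ge1$,
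\[
\Pr[\hat z\ne z]\le O(u/\sqrt L)+O(L^{2/3}/u^2).
\]
Taking $u=L^{7/18}$ gives $O(L^{-1/9})$. Also $\Pr[z=1]=\frac12+O(L^{-1/2})$. For a classical state distribution, let $y_j$ instead record the outcome of measuring the projector $\Pi$. Then $z$ can be read with no error at all.

Now use $k=\lfloor m^{1/11}\rfloor$ blocks of length $L=k^{10}$, and discard the remaining slots. With probability $1-o(1)$, all $k$ bits are read correctly. Their joint law is $o(1)$-close to uniform in total variation. For $g:\{0,1\}^k\to\{\pm1\}$, let the process output $g(\hat z_1,\dots,\hat z_k)$. Its response is within $L^2$ distance $o(1)$ of $g(z_1,\dots,z_k)$, uniformly in $g$.

By the Gilbert--Varshamov bound, there are $2^{\Omega(2^k)}$ functions $g$, any two of which disagree on at least a quarter of the inputs. Their responses are at pairwise distance at least $1-o(1)>2/\sqrt5$. So each hypothesis has error at most $1/5$ for at most one of them. This forces $2^T\ge\frac23\cdot2^{\Omega(2^k)}$, that is, $T=\Omega(2^k)$.
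\end{proof}

\subsection{Lower bound for sparse orthogonal expansions}

Prepare $|+\rangle$, apply the gates $e^{i\theta_jZ/2}$ for $j=1,\dots,m$, and measure $X$. The response is $f=\cos(\theta_1+\dots+\theta_m)$. Let each $\theta_j$ be uniform on $[-1,1]$, which is non-classical by Lemma~\ref{lem:examples}.

\begin{lemma}\label{lem:sparse}
For each $j$, choose any orthonormal basis of the complex $L^2$ space of $\theta_j$. If $h$ is a linear combination of $N$ elements of the product basis and $\|f-h\|^2\le1/5$, then $N\ge2^{\Omega(m)}$.
\end{lemma}

\begin{proof}
The unit vectors $e^{i\theta}$ and $e^{-i\theta}$ have inner product $\gamma=\frac12\sin2\in(0,1)$. If both were close to unit multiples of basis vectors, then $\gamma$ would be close to $0$ or to $1$. So there is an absolute constant $c<1$ such that, in every orthonormal basis, one of the two has all coefficients at most $c$ in modulus.

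The same sign works for at least half of the coordinates. Hence one of the two functions $\chi=e^{\pm i(\theta_1+\dots+\theta_m)}$ has all coefficients at most $c^{m/2}$ in the product basis. Since $|\langle f,\chi\rangle|\ge\frac12$ and $\|h\|\le2$,
\[
\tfrac12-\tfrac1{\sqrt5}\le|\langle h,\chi\rangle|\le2\sqrt N\,c^{m/2}.\qedhere
\]
\end{proof}

\end{document}
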